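# A Short Proof of the Price Equilibrium Between Regulation-Providing and Fixed-Power Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the pricing game of Shuai, Maillé and Pelov between two electric vehicle charging stations. One charges at fixed power. The other varies its power to sell regulation to the grid, and users value its service less, though positively. User sensitivity to power is exponentially distributed, and the default charging power is fixed before prices are set.

We give a short, self-contained derivation of all pure Nash equilibria. The four equilibrium regimes are read off a single decreasing function. The original statement needs two corrections, which we justify: a sign in one threshold, and a cap on the fixed-power price when regulation is very unprofitable. When the cap is reached, the Pareto-dominant equilibrium is unique only up to the price posted by a station with no clients.

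## I. Introduction

A parked Electric Vehicle (EV) can often tolerate changes in its charging power. A station can therefore follow the grid's regulation signals, collect a reward, and offer slower but cheaper charging. Which prices emerge when it competes with a conventional station?

Earlier work studies a single provider, which either designs contracts for EV owners [1] or offers both charging options [2]. The closest work is that of Shuai, Maillé and Pelov [3], who introduced the competitive model and described its equilibrium in four regimes [3, Prop. III.3]. The model and that classification are theirs, and we know of no other proof of it. Their game is a vertically differentiated duopoly with preferences as in [4]. For such markets, see [5], [6] on equilibria under log-concave distributions of user types.

In this paper we shorten the proof of [3] by dividing the derivative of revenue by the slope of demand. The device is classical. It produces Myerson's virtual valuation [7], that is, marginal revenue [8], and it underlies the use of log-concavity in pricing [9], [10]. Our contribution is to observe that here the quotient has a form whose monotonicity is visible without further differentiation, including at the kink where the price changes sign. Its jump and its endpoint are exactly the three thresholds between the regimes. The proofs use only one-variable calculus and none of the cited results.

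Section II recalls the model and its assumptions, and Section III states the results. Section IV compares them with [3] and explains the two corrections. Section V concludes, and the proofs are in the appendices.

## II. Model description

The model is that of [3]. Each EV needs $C_B>0$ kWh, and the wholesale energy price is $t>0$. The *S-charging* station sells at unit price $T_s$ and charges at constant power $P_d$. The *R-charging* station sells at unit price $T_r$ and provides regulation.

### A. Regulation mechanism

In each time slot the R-charging power is $0$ with probability $\rho_u$ (regulation-up) and $P_d$ with probability $\rho_d$ (regulation-down). Otherwise it takes the default value $xP_d$, where $x\in[0,1]$ is fixed.

Let $\bar P$ and $\delta(P)$ be the mean and standard deviation of this power. Users value it as a constant power $P_A=\bar P-\gamma\delta(P)$, where $\gamma\ge0$ measures their dislike of fluctuations. As the formulas of [3] require, we assume $0<P_A<P_d$.

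### B. Regulation incentives

With remuneration ratio $r_u$ for regulation-up and discount ratio $r_d$ for regulation-down, the station's net income from the grid per kWh delivered is

$$E_r=t\big(\rho_ur_ux-\rho_d(1-r_d)(1-x)-x\big)\frac{P_d}{\bar P}.$$

Our proofs allow $E_r$ to be any real number.

### C. User preferences

A user of type $\theta$ obtains utility $\theta P_d-C_BT_s$ from S-charging, $\theta P_A-C_BT_r$ from R-charging, and $0$ from not charging. Each user picks the best option. Types are exponentially distributed with mean $\bar\theta>0$. Table I lists our abbreviations.

**Table I: Notations**

| Symbol | Definition |
|---|---|
| $a$ | $\bar\theta P_A/C_B$ |
| $b$ | $\bar\theta(P_d-P_A)/C_B$ |
| $k$ | $P_A/P_d=a/(a+b)$ |
| $L$ | $t+b$ |
| $H$ | $t+a+b$ |
| $p^+$ | $\max\{p,0\}$ |

Put $u=\theta/\bar\theta$. The three utilities, divided by $C_B$, are $(a+b)u-T_s$, $\;au-T_r$ and $0$. Comparing them gives the market shares

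$$\alpha_s=\exp\Big(-\max\Big\{\frac{T_s}{a+b},\frac{T_s-T_r}{b}\Big\}\Big),\qquad 
\alpha_r=\Big(e^{-T_r^+/a}-e^{-(T_s-T_r)/b}\Big)^+. \tag{1}$$

For $T_s\ge0$, we have $\alpha_r>0$ exactly when $T_r<kT_s$. This is also the condition for the second entry of the maximum to exceed the first. We call the R-charging station *active* when it holds, and *idle* otherwise.

**Definition II.1.** In the *pricing game*, the stations simultaneously choose $T_s\ge0$ and $T_r\in\mathbb R$, and receive

$$R_s=C_B(T_s-t)\,\alpha_s,\qquad R_r=C_B(T_r+E_r)\,\alpha_r.$$

As in [3], equilibria are in pure strategies, and Pareto dominance refers to these two revenues. Both revenues are continuous in the prices.

## III. Analysis of the game

The assumptions of Section II are in force throughout.

### A. Best-response prices

#### 1) S-charging station

**Proposition III.1.** *The unique best response to $T_r$ is the point of $[L,H]$ nearest to $T_r/k$.*

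Appendix A contains the proof.

#### 2) R-charging station

For $T_s>0$, put $q=e^{-T_s/b}$ and

$$E_{r,1}(T_s)=\frac{1-q}{1/a+q/b},\qquad E_{r,2}(T_s)=\frac{1-q}{q/b}. \tag{2}$$

Thus $0<E_{r,1}(T_s)<E_{r,2}(T_s)$.

**Proposition III.2.** *Let $T_s>0$.*

*(i) If $E_r\le-kT_s$, the best responses are exactly the idle prices $T_r\ge kT_s$.*

*(ii) If $E_r>-kT_s$, there is a unique best response $T_r^{br}(T_s)$, and it lies in $(-E_r,kT_s)$. It is positive if and only if $E_r<E_{r,1}(T_s)$, and negative if and only if $E_r>E_{r,2}(T_s)$. When positive, it is less than $a-E_r$.*

Appendix B contains the proof.

### B. Nash equilibrium

**Proposition III.3** (corrected form of [3, Prop. III.3]). *Let $M=\min\{-E_r/k,\,H\}$. The pricing game has a Nash equilibrium with the following prices.*

| Case | Condition | $T_s$ | $T_r$ |
|---|---|---|---|
| (a) | $E_r\le-kL$ | $M$ | $-E_r$ |
| (b) | $-kL<E_r<E_{r,1}(L)$ | $L$ | in $(0,\min\{a-E_r,\,kL\})$ |
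| (c) | $E_{r,1}(L)\le E_r\le E_{r,2}(L)$ | $L$ | $0$ |
| (d) | $E_{r,2}(L)<E_r$ | $L$ | in $(-E_r,0)$ |

*In cases (b)–(d), this equilibrium is the only one.*

*In case (a), the equilibria $(T_s,T_r)$ are exactly*

$$(T,kT)\ \text{ for } L\le T\le M,\qquad\text{and, if } M=H,\text{ also }\ (H,T_r)\ \text{ for } T_r>kH. \tag{3}$$

*Those with $T_s=M$ Pareto-dominate all the others. If $M<H$, there is exactly one such equilibrium. If $M=H$, they differ only in the idle station's price, and all give the same market shares and revenues.*

Appendix C contains the proof. In particular, the R-charging station earns a positive equilibrium revenue exactly when $E_r>-kL$, which is the viability condition found in [3].

## IV. Comparison between this analysis and the original one

### A. Statements

Proposition III.3 covers the whole parameter range of [3, Prop. III.3], reading $\bar\theta$ for the stray $\theta$ in [3, (8b)]. It departs from the printed statement in two places, where that statement is false.

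*1) The threshold.* The printed formula for $E_{r,1}$ has $1/q$ where the denominator in (2) has $q$. It therefore gives a number in $(0,E_{r,1}(L))$. When $E_r$ equals that number, the printed statement yields $T_r=0$, whereas the equilibrium price is positive.

This appears to be a sign misprint in an exponent, since the derivative displayed in [3, App. B] leads to (2). Once the sign is changed, both thresholds of [3] agree with ours.

*2) The cap.* In case (a), [3] gives $T_s=-E_r/k$ without the cap $H$. For $E_r<-kH$, that profile is not an equilibrium.

For example, take $r_u=1$ and $r_d=0$, so that $E_r=-t$. Take also

$$\rho_u=\rho_d=\tfrac12,\quad \gamma=0,\quad P_d=20,\quad C_B=50,\quad t=0.03,\quad \bar\theta=0.0375.$$

Then $a=b=t/4$, and the printed profile is $(T_s,T_r)=(2t,t)$. It gives $R_s=C_Bte^{-4}$. Lowering $T_s$ to $3t/2$ gives $C_Bte^{-3}/2$, which is larger because $e>2$.

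Moreover, for $E_r\le-kH$, the list (3) shows that uniqueness of the Pareto-dominant equilibrium can hold only up to the idle station's price. For $E_r>-kH$, our proposition gives the original claim in full, with the sign corrected.

### B. Proofs

The proof in [3] studies $\partial R_r/\partial T_r$ directly. It evaluates that derivative at boundary points, and proves it monotone on an auxiliary interval depending on $E_r$ through three separate checks. It then locates the maximizer with a five-row table. Finally, it matches the three branches of one best response against the three branches of the other.

Dividing by the slope of demand separates $E_r$ from the price. One function, given in (5), then serves for every value of $E_r$, so the auxiliary interval and the table are not needed. The matching of branches is replaced by one observation: at an equilibrium, an active R-charging station always faces the price $L$.

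## V. Conclusion and perspective

The equilibrium regime is determined by the position of $E_r$ relative to one decreasing function. The value $E_r$ lies below its range in case (a), on its lower branch in case (b), within its jump in case (c), and on its upper branch in case (d).

Exponential types make the S-charging price independent of the price of an active rival. For other distributions the two optimality conditions are generally coupled, and uniqueness would need a further argument.

## Appendix A

*Proof of Proposition III.1.* By (1),

$$\frac{\partial R_s}{\partial T_s}=C_B\,\alpha_s\cdot\begin{cases}(H-T_s)/(a+b)&\text{if }T_s<T_r/k,\\[2pt] (L-T_s)/b&\text{if }T_s>T_r/k.\end{cases} \tag{4}$$

Where defined, this derivative is positive when $T_s$ is below two of the three numbers $L$, $H$, $T_r/k$, and negative when $T_s$ is above two of them. The unique maximizer is therefore their median, which is the point of $[L,H]$ nearest to $T_r/k$. ∎

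## Appendix B

*Proof of Proposition III.2.* Idle prices earn $0$. If $E_r\le-kT_s$, every active price has $T_r+E_r<0$ and makes a loss. This proves (i).

For (ii), write $p$ for $T_r$. On the active range $p<kT_s$, define

$$w(p)=\exp\Big(\frac{p^+}{a}+\frac{p-T_s}{b}\Big).$$

This function increases from $0$ to $1$, and $w(0)=q$. By (1), for $p\ne0$,

$$\alpha_r=e^{-p^+/a}(1-w),\qquad -\alpha_r'=e^{-p^+/a}\Big(\frac{\mathbf 1_{p>0}}{a}+\frac wb\Big)>0.$$

Hence $\partial R_r/\partial p=C_B\big(\alpha_r+(p+E_r)\alpha_r'\big)$ has the sign of $g(p)-E_r$, where

$$g(p)=\frac{1-w(p)}{\mathbf 1_{p>0}/a+w(p)/b}-p. \tag{5}$$

The numerator is positive and decreasing, and the denominator is positive and increasing. So $g$ decreases strictly, from $+\infty$ to $-kT_s$. Its only discontinuity is at $0$, where it drops from $E_{r,2}(T_s)$ to $E_{r,1}(T_s)$.

Since $E_r>-kT_s$, there is a unique $p^*<kT_s$ with $g>E_r$ to its left and $g<E_r$ to its right. The continuous function $R_r$ thus rises strictly up to $p^*$, falls strictly to $0$ at $kT_s$, and remains $0$ afterwards. Therefore $p^*$ is the unique best response. Its revenue is positive, so $p^*>-E_r$.

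The point $p^*$ is positive exactly when $E_r<g(0+)=E_{r,1}(T_s)$, and negative exactly when $E_r>g(0-)=E_{r,2}(T_s)$. Finally, if $p^*>0$, then $g(p^*)=E_r$ by continuity. In that case $p^*+E_r$ equals the fraction in (5), which is less than $a$. ∎

## Appendix C

*Proof of Proposition III.3.* By Proposition III.1, every equilibrium has $T_s\ge L>0$. If the R-charging station is active, then $T_s>T_r/k$, and the same proposition forces $T_s=L$.

**Suppose $E_r>-kL$.** At any equilibrium we have $E_r>-kT_s$, so the R-charging station is active by Proposition III.2(ii). The only candidate is therefore $(L,T_r^{br}(L))$. It is an equilibrium because $T_r^{br}(L)/k<L$. Proposition III.2(ii) with $T_s=L$ gives cases (b)–(d).

**Suppose $E_r\le-kL$.** At an equilibrium, an active R-charging station would face $T_s=L$, contradicting Proposition III.2(i). So only profiles with $T_r\ge kT_s$ and $T_s\ge L$ remain. At such a profile:

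- $T_r$ is a best response if and only if $T_s\le-E_r/k$, by Proposition III.2;
- $T_s$ is a best response if and only if $T_s=T_r/k\le H$ or $T_s=H$, by Proposition III.1.

These two conditions give exactly the list (3). The list contains $(M,-E_r)$, since $-E_r=kM$ when $M<H$, and $-E_r\ge kH$ when $M=H$.

At every profile in (3), we have $R_r=0$ and $R_s=C_B(T_s-t)e^{-T_s/(a+b)}$. The latter increases strictly on $[L,H]$, by the first line of (4). Hence the equilibria with $T_s=M$ Pareto-dominate all the others. They all have $\alpha_r=0$ and $\alpha_s=e^{-M/(a+b)}$, and by (3) there is only one of them when $M<H$. ∎
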